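\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\Div}{div}

\title{A Short Proof of Convergence for Regularized Stationary Mean Field Game Inclusions with Convex Lipschitz Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary second-order mean field games with nondifferentiable Hamiltonians lead to partial differential inclusions. We consider the homogeneous Dirichlet problem on a bounded domain, with a coupling that is continuous on a space into which $H^1_0$ embeds compactly. Osborne and Smears proved that if a convex Lipschitz Hamiltonian is approximated uniformly by differentiable convex ones with the same Lipschitz bound, then the solutions converge, along subsequences, to solutions of the inclusion. For a nonnegative source and a Lipschitz, strongly monotone coupling, they also proved a rate of order $\frac12$ in the error of the Hamiltonian. We give a short, self-contained proof of both theorems, based on one elementary inequality for truncations. The error bound then holds for every value of the regularization parameter, with explicit constants. An example shows that the order $\frac12$ is optimal over this class of regularizations.
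\end{abstract}

\section{Introduction}

Mean field games (MFG) describe equilibria among a continuum of agents, each of whom solves a control problem whose cost depends on the distribution of the others. The theory goes back to Lasry and Lions~\cite{LL} and to Huang, Malham\'e and Caines~\cite{HMC}. In its analytic form, it couples a Hamilton--Jacobi--Bellman (HJB) equation for a value function $u$ to a Kolmogorov--Fokker--Planck (KFP) equation for a density $m$.

The drift in the KFP equation is the derivative of the Hamiltonian, which may not exist when several controls are optimal. Ducasse, Mazanti and Santambrogio~\cite{DMS} studied a minimal-time model of this kind. Osborne and Smears~\cite{OS1} treated general convex Lipschitz Hamiltonians of control type by letting the drift be a measurable selection of the subdifferential. The result is a partial differential inclusion (PDI).

\subsection{MFG partial differential inclusions and their regularization}

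The stationary problem on a bounded open set $\Omega\subset\R^d$ is
\begin{equation}\label{eq:pdi}
\begin{aligned}
-\nu\Delta u+H(x,\nabla u)&=F[m] &&\text{in }\Omega,\\
-\nu\Delta m-G&\in\Div\big(m\,\partial_pH(x,\nabla u)\big) &&\text{in }\Omega,\\
u=m&=0 &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Replacing $H$ by a differentiable convex $H_\lambda$, with the same Lipschitz bound and with $|H_\lambda-H|\le\omega(\lambda)\to0$, gives a system of equations for a pair $(u_\lambda,m_\lambda)$. In~\cite{OS}, Osborne and Smears prove two main theorems about this approximation. The first is that $(u_\lambda,m_\lambda)$ converges along subsequences to solutions of~\eqref{eq:pdi}. The second is that, if $G\ge0$ and $F$ is Lipschitz and strongly monotone, the error is of order $\omega(\lambda)^{1/2}$ once $\lambda$ is small enough. This rate underlies their finite element error analysis in~\cite{OS2}. Regularization of fully nonlinear problems is studied by Sales and Smears~\cite{SaS}.

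The difficulty is that neither equation in~\eqref{eq:pdi} is coercive in general. The convergence proof in~\cite{OS} handles this with two results adapted from~\cite{OS1}. One is the well-posedness of the HJB equation. The other is the uniform invertibility of advection--diffusion operators and their adjoints, which builds on the Fredholm alternative and the maximum principle. The proof of the rate uses, in addition, a measurable selection theorem for optimal controls, a semismoothness theorem adapted from~\cite{SS}, and the convergence theorem itself. The same selection and semismoothness results are used in~\cite{OS2}.

\subsection{Contributions of this work}

We prove both theorems without these tools. The starting point is that the two equations lead to the \emph{same} inequality,
\[
\nu\int_\Omega|\nabla v|^2\dx\le K\norm{\nabla v}_{L^2(\Omega)}+L_H\int_\Omega|v|\,|\nabla v|\dx ,
\]
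where $L_H$ is the Lipschitz constant of the Hamiltonian and $K$ measures the data. For the KFP equation, it holds when $v$ is the density cut off at any level. For the difference of two HJB solutions, it holds when $v$ is the part beyond any level. In either case, a finite induction over levels bounds the whole function by a multiple of $K$ (Lemma~\ref{lem:slice}).

This one lemma gives the bound on the density, its sign, and a global Lipschitz estimate for the HJB equation. By the last of these, the value functions form a Cauchy sequence as soon as the densities converge, and any rate for the densities passes to the value functions when $F$ is Lipschitz. Each theorem then follows in a few lines, independently of the other. We use only the Sobolev inequality, the chain rule for truncations and, for the convergence theorem, weak compactness and Rellich's theorem.

The argument also gives slightly more than~\cite{OS}. The error bound holds for every $\lambda$, with explicit constants, and we need no control representation of $H$, growth condition on $F$, or regularity of $\partial\Omega$. We also show by an example that the bound on the density error is sharp in its dependence on $\omega(\lambda)$ and on $G$.

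The individual techniques are classical. Cutting the range of a function into slices on which a first-order term is small is due to Bottaro and Marina~\cite{BM}, and Lemma~\ref{lem:slice} is a version of their argument. Energy bounds and sign properties for noncoercive equations are known by several methods; see~\cite{Dr,Bo} and the account in~\cite{Bu}. The estimate of the density error is the monotonicity argument of~\cite{LL}, in the form given in~\cite[Lemma~7.3]{OS}, and we identify the limiting drift by a variant of~\cite[Lemma~5.3]{OS}. Our contribution is to reduce the rest of the analysis to the single inequality above.

Sections~\ref{sec:setting} and~\ref{sec:weak} fix the setting, and Section~\ref{sec:main} states the two theorems. Their complete proofs occupy Sections~\ref{sec:prelim}--\ref{sec:rate}. The last two sections are complements, on existence of solutions and on sharpness.

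\section{Setting and notation}\label{sec:setting}

Fix a nonempty bounded open set $\Omega\subset\R^d$, $d\ge1$, and constants $\nu>0$ and $L_H\ge0$. We write $\norm{\cdot}$ for the $L^2(\Omega)$-norm and $|E|$ for the measure of a set $E$. The space $H^1_0(\Omega)$ carries the norm $\norm{\nabla v}$. Its dual $H^{-1}(\Omega)$ has norm $\norm{\cdot}_*$, and $\langle\cdot,\cdot\rangle$ is the pairing.

By the Sobolev inequality, $H^1_0(\Omega)$ embeds in $L^r(\Omega)$ for some $r>2$. With $\theta\coloneqq\frac12-\frac1r>0$, H\"older's inequality gives a constant $S=S(\Omega)$ such that
\begin{equation}\label{eq:sob}
\norm{v}_{L^2(E)}\le S\,\big(|E|/|\Omega|\big)^{\theta}\,\norm{\nabla v}
\end{equation}
for all $v\in H^1_0(\Omega)$ and all measurable $E\subset\Omega$. In particular, $\norm{v}_{L^1(\Omega)}\le S_1\norm{\nabla v}$ with $S_1\coloneqq S|\Omega|^{1/2}$.

For $t\in[0,\infty]$, let $T_tw\coloneqq\max\{-t,\min\{w,t\}\}$, so that $T_0w=0$ and $T_\infty w=w$. If $w\in H^1_0(\Omega)$, then $T_tw$ and $\min\{w,0\}$ belong to $H^1_0(\Omega)$, and the chain rule \cite[Section~7.4]{GT} gives, almost everywhere,
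\begin{equation}\label{eq:chain}
\nabla T_tw=\mathbf 1_{\{|w|<t\}}\nabla w=\mathbf 1_{\{|w|\le t\}}\nabla w,
\qquad \nabla\min\{w,0\}=\mathbf 1_{\{w<0\}}\nabla w .
\end{equation}

Throughout, $\X$ is a Banach space into which $H^1_0(\Omega)$ embeds compactly, $F\colon\X\to H^{-1}(\Omega)$ is continuous, and $G\in H^{-1}(\Omega)$. Hence $F$ maps bounded subsets of $H^1_0(\Omega)$ to precompact, and so bounded, subsets of $H^{-1}(\Omega)$. The following hypotheses are assumed only where stated.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H:G} $\langle G,\phi\rangle\ge0$ for every nonnegative $\phi\in H^1_0(\Omega)$.
\item\label{H:mono} There is $c_F>0$ such that $\langle F[m_1]-F[m_2],m_1-m_2\rangle\ge c_F\norm{m_1-m_2}_\X^2$ for all $m_1,m_2\in H^1_0(\Omega)$.
\item\label{H:lip} There is $L_F\ge0$ such that $\norm{F[m_1]-F[m_2]}_*\le L_F\norm{m_1-m_2}_\X$ for all $m_1,m_2\in\X$.
\end{enumerate}

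A Hamiltonian $H\colon\Omega\times\R^d\to\R$ is \emph{admissible} if it is measurable in $x$, convex and $L_H$-Lipschitz in $p$, and $H(\cdot,0)\in L^2(\Omega)$. For $P\in L^2(\Omega;\R^d)$, we write $H[P]\coloneqq H(\cdot,P(\cdot))\in L^2(\Omega)$.

\section{Weak formulation of the MFG PDI and of its regularizations}\label{sec:weak}

\subsection{Weak formulation of the MFG PDI}

\begin{definition}[cf.~\cite{OS1}]\label{def:weak}
Let $H$ be admissible. We call $(u,m)\in H^1_0(\Omega)^2$ a \emph{weak solution for $H$} if there is a measurable $b\colon\Omega\to\R^d$, called a \emph{drift}, such that
\begin{subequations}\label{eq:weak}
\begin{align}
\int_\Omega\big(\nu\nabla u\cdot\nabla\psi+H[\nabla u]\psi\big)\dx&=\langle F[m],\psi\rangle&&\forall\psi\in H^1_0(\Omega),\label{eq:hjb}\\
\int_\Omega(\nu\nabla m+mb)\cdot\nabla\phi\dx&=\langle G,\phi\rangle&&\forall\phi\in H^1_0(\Omega),\label{eq:kfp}
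\end{align}
and, for almost every $x\in\Omega$,
\begin{equation}\label{eq:sub}
b(x)\cdot z\le H(x,\nabla u(x)+z)-H(x,\nabla u(x))\qquad\forall z\in\R^d.
\end{equation}
\end{subequations}
\end{definition}

Condition~\eqref{eq:sub} says that $b(x)\in\partial_pH(x,\nabla u(x))$. Taking $z=b(x)$ shows that $|b|\le L_H$ almost everywhere.

\begin{proposition}[Existence and uniqueness]\label{prop:exist}
There is a weak solution for every admissible $H$. It is unique if \ref{H:G} and~\ref{H:mono} hold.
\end{proposition}

For Hamiltonians of control type and couplings of linear growth, this is contained in~\cite[Theorem~3.1]{OS}. The proofs of the main results do not use it, and we prove it afterwards, in Section~\ref{sec:exist}.

\subsection{Regularized problems}

We make one hypothesis on the regularization.
\begin{enumerate}[label=(H\arabic*),start=4]
\item\label{H:reg} The Hamiltonians $H$ and $H_\lambda$, $\lambda\in(0,1]$, are admissible, and $|H_\lambda-H|\le\omega(\lambda)$ on $\Omega\times\R^d$, where $\omega$ is bounded and $\omega(\lambda)\to0$ as $\lambda\to0$.
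\end{enumerate}
If $H_\lambda$ is differentiable in $p$, then \eqref{eq:sub} for $H_\lambda$ means that $b=\frac{\partial H_\lambda}{\partial p}[\nabla u]$. A weak solution for $H_\lambda$ is then exactly a weak solution of the regularized system of equations.

\begin{remark}
In~\cite{OS}, $H(x,p)$ is a supremum of affine functions of $p$ over a compact control set, with continuous coefficients. Each $H_\lambda$ is continuous on $\overline\Omega\times\R^d$ and is convex and $C^1$ in $p$. All of them are $L_H$-Lipschitz in $p$, and $\omega$ is continuous on $[0,1]$ with $\omega(0)=0$. These assumptions imply~\ref{H:reg}.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Basic convergence}

The next two statements contain \cite[Theorem~4.1 and Corollary~4.2]{OS}.

\begin{theorem}[Convergence]\label{thm:conv}
Assume~\ref{H:reg}. Let $\lambda_j\in(0,1]$ tend to zero, and let $(u_j,m_j)$ be a weak solution for $H_{\lambda_j}$. Then $(u_j)$ and $(m_j)$ are bounded in $H^1_0(\Omega)$, and there is a weak solution $(u,m)$ for $H$ such that, along a subsequence,
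\[
u_j\to u\ \text{ in }H^1_0(\Omega),\qquad m_j\rightharpoonup m\ \text{ in }H^1_0(\Omega),\qquad m_j\to m\ \text{ in }\X\text{ and in }L^q(\Omega).
\]
Here $q$ ranges over $[1,\infty]$ if $d=1$, over $[1,\infty)$ if $d=2$, and over $[1,\frac{2d}{d-2})$ if $d\ge3$.
\end{theorem}

\begin{corollary}[Strong compactness of the densities]\label{cor:strong}
In Theorem~\ref{thm:conv}, suppose also that the solutions $(u_j,m_j)$ have drifts $b_j$ forming a precompact set in $L^1(\Omega;\R^d)$. Then $(m_j)$ is precompact in $H^1_0(\Omega)$.
\end{corollary}

\subsection{Rates of convergence}

Let $\kappa\coloneqq2SL_H/\nu$, let $N$ be the least positive integer with $N^\theta\ge\kappa$, and set
\begin{equation}\label{eq:Cstar}
C_*\coloneqq\frac2\nu\big(1+\kappa+\dots+\kappa^{N-1}\big).
\end{equation}
This constant depends only on $\Omega$, $d$, $\nu$ and $L_H$.

\begin{theorem}[Rate of convergence]\label{thm:rate}
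Assume \ref{H:G}--\ref{H:reg}, and let $\lambda\in(0,1]$ be arbitrary. If $(u,m)$ and $(u_\lambda,m_\lambda)$ are weak solutions for $H$ and $H_\lambda$ respectively, then
\begin{align}
c_F\norm{m-m_\lambda}_\X^2&\le2S_1C_*\norm{G}_*\,\omega(\lambda),\label{eq:rate-m}\\
\norm{\nabla(u-u_\lambda)}&\le C_*\big(L_F\norm{m-m_\lambda}_\X+S_1\omega(\lambda)\big).\label{eq:rate-u}
\end{align}
In particular, with $C$ depending only on $\Omega$, $d$, $\nu$, $L_H$, $L_F$, $c_F$ and $\sup\omega$,
\begin{equation}\label{eq:rate}
\norm{u-u_\lambda}_{H^1(\Omega)}+\norm{m-m_\lambda}_\X\le C\big(1+\norm{G}_*^{1/2}\big)\,\omega(\lambda)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}[Dependence on the source]
The bound~\eqref{eq:rate} is that of \cite[Theorem~4.3]{OS}, without the restriction to small $\lambda$. The statement there does not list $G$ among the quantities on which the constant depends, although the factor $\norm{G}_*^{1/2}$ appears in its proof \cite[Lemma~7.3]{OS}. Proposition~\ref{prop:sharp} shows that this factor cannot be omitted, even for small~$\lambda$.
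\end{remark}

\section{Preliminary results}\label{sec:prelim}

\begin{lemma}[Slicing]\label{lem:slice}
Let $w\in H^1_0(\Omega)$ and $K\ge0$. Suppose that
\begin{equation}\label{eq:energy}
\nu\norm{\nabla v}^2\le K\norm{\nabla v}+L_H\int_\Omega|v|\,|\nabla v|\dx
\end{equation}
holds either for all $v=T_tw$, $t\in[0,\infty]$, or for all $v=w-T_tw$, $t\in[0,\infty]$. Then $\norm{\nabla w}\le C_*K$.
\end{lemma}

\begin{proof}
We cut at the quantiles of $|w|$. Set $t_0=0$ and $t_N=\infty$, and for $0<i<N$ let $t_i$ be the least $t\ge0$ with $|\{|w|\le t\}|\ge i|\Omega|/N$. Then
\[
|\{|w|<t_i\}|\le i|\Omega|/N\le|\{|w|\le t_i\}|\qquad(0\le i\le N),
\]
so each slice $\{t_{i-1}<|w|<t_i\}$ has measure at most $|\Omega|/N$.

Put $v_i=T_{t_i}w$ in the first case, and $v_i=w-T_{t_{N-i}}w$ in the second. In both cases $v_0=0$ and $v_N=w$, and by~\eqref{eq:chain}, $\nabla v_i=\nabla v_{i-1}$ almost everywhere outside a single slice $E_i$. With $a_i\coloneqq\norm{\nabla v_i}$, splitting $\Omega$ into $E_i$ and its complement and using~\eqref{eq:sob} gives
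\[
\int_\Omega|v_i|\,|\nabla v_i|\dx\le\norm{v_i}_{L^2(E_i)}\,a_i+\norm{v_i}\,a_{i-1}\le Sa_i\big(N^{-\theta}a_i+a_{i-1}\big).
\]
Since $SL_H=\nu\kappa/2$ and $\kappa N^{-\theta}\le1$, inequality~\eqref{eq:energy} for $v_i$ yields $\nu a_i^2\le Ka_i+\frac\nu2a_i(a_i+\kappa a_{i-1})$. Hence
\[
a_i\le 2K/\nu+\kappa a_{i-1}\qquad(1\le i\le N).
\]
As $a_0=0$, we conclude that $a_N\le C_*K$.
\end{proof}

The first case of the lemma applies to the KFP equation, and the second to the HJB equation.

\begin{lemma}[KFP equation]\label{lem:kfp}
Let $m\in H^1_0(\Omega)$ satisfy~\eqref{eq:kfp} for some $G\in H^{-1}(\Omega)$ and some measurable $b$ with $|b|\le L_H$. Then $\norm{\nabla m}\le C_*\norm{G}_*$. If \ref{H:G} holds, then $m\ge0$.
\end{lemma}

\begin{proof}
Let $w$ be either $m$ or $\min\{m,0\}$, and let $v=T_tw$. Almost everywhere on $\{\nabla v\ne0\}$, we have $m=v$ and $\nabla m=\nabla v$. Testing~\eqref{eq:kfp} with $v$ therefore gives
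\[
\nu\norm{\nabla v}^2=\langle G,v\rangle-\int_\Omega v\,b\cdot\nabla v\dx .
\]
For $w=m$, Lemma~\ref{lem:slice} applies with $K=\norm{G}_*$. For $w=\min\{m,0\}$, hypothesis~\ref{H:G} gives $\langle G,v\rangle\le0$, so the lemma applies with $K=0$ and shows that $w=0$.
\end{proof}

\begin{lemma}[HJB equation]\label{lem:hjb}
Let $H$ and $\tilde H$ be admissible, with $|H-\tilde H|\le\delta$ for a constant $\delta$. If $u,\tilde u\in H^1_0(\Omega)$ satisfy $-\nu\Delta u+H[\nabla u]=f$ and $-\nu\Delta\tilde u+\tilde H[\nabla\tilde u]=\tilde f$ in $H^{-1}(\Omega)$, then
\[
\norm{\nabla(u-\tilde u)}\le C_*\big(\norm{f-\tilde f}_*+S_1\delta\big).
\]
\end{lemma}

\begin{proof}
Let $w=u-\tilde u$ and $v=w-T_tw$. Almost everywhere, $\nabla v=\nabla w$ on $\{|w|>t\}$, while $v$ and $\nabla v$ vanish elsewhere. Also $|H[\nabla u]-\tilde H[\nabla\tilde u]|\le\delta+L_H|\nabla w|$. Testing the difference of the equations with $v$ therefore gives
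\[
\nu\norm{\nabla v}^2\le\langle f-\tilde f,v\rangle+\int_\Omega\big(\delta+L_H|\nabla v|\big)|v|\dx .
\]
Apply Lemma~\ref{lem:slice} with $K=\norm{f-\tilde f}_*+S_1\delta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:strong}}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Write $\omega_j=\omega(\lambda_j)$, and let $b_j$ be a drift for $(u_j,m_j)$. By Lemma~\ref{lem:kfp}, $(m_j)$ is bounded in $H^1_0(\Omega)$, so $(F[m_j])$ is bounded in $H^{-1}(\Omega)$. By Lemma~\ref{lem:hjb},
\begin{equation}\label{eq:cauchy}
\norm{\nabla(u_j-u_k)}\le C_*\big(\norm{F[m_j]-F[m_k]}_*+S_1(\omega_j+\omega_k)\big).
\end{equation}
Taking $k=1$ shows that $(u_j)$ is bounded in $H^1_0(\Omega)$.

Pass to a subsequence along which $m_j\rightharpoonup m$ in $H^1_0(\Omega)$ and $b_j\rightharpoonup^*b$ in $L^\infty(\Omega;\R^d)$. By compactness of the embeddings, $m_j\to m$ in $\X$ and in each of the stated spaces $L^q(\Omega)$. Thus $F[m_j]\to F[m]$, and \eqref{eq:cauchy} shows that $(u_j)$ is a Cauchy sequence in $H^1_0(\Omega)$. Call its limit $u$. For every $z\in\R^d$,
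\begin{equation}\label{eq:Hconv}
\big|H_{\lambda_j}[\nabla u_j+z]-H[\nabla u+z]\big|\le\omega_j+L_H|\nabla(u_j-u)|\to0\quad\text{in }L^2(\Omega).
\end{equation}

Each condition in~\eqref{eq:weak} now passes to the limit. For~\eqref{eq:hjb}, use \eqref{eq:Hconv} with $z=0$. For~\eqref{eq:kfp}, use that $m_j\nabla\phi\to m\nabla\phi$ in $L^1(\Omega;\R^d)$. Finally, integrate \eqref{eq:sub} for $b_j$ over a measurable set $E\subset\Omega$ and use~\eqref{eq:Hconv} to get
\[
\int_E b\cdot z\dx\le\int_E\big(H[\nabla u+z]-H[\nabla u]\big)\dx .
\]
Since $E$ is arbitrary, the inequality in~\eqref{eq:sub} holds, outside one null set, for all $z\in\mathbb Q^d$. By continuity in $z$, it holds there for all $z\in\R^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Any subsequence has a further subsequence that converges as in the preceding proof and along which $b_j\to b$ in $L^1$ and almost everywhere. Testing the difference of the KFP equations with $m_j-m$ gives
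\[
\nu\norm{\nabla(m_j-m)}\le\norm{m_jb_j-mb}\le L_H\norm{m_j-m}+\norm{m(b_j-b)}.
\]
Both terms tend to zero, the second by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

Let $b$ and $b_\lambda$ be drifts for the two solutions, and set $w=u-u_\lambda$ and $D=H[\nabla u]-H_\lambda[\nabla u_\lambda]$. Test the difference of the HJB equations with $m-m_\lambda$, test the difference of the KFP equations with $w$, and subtract. The diffusion terms cancel, leaving
\[
\langle F[m]-F[m_\lambda],m-m_\lambda\rangle=\int_\Omega m\,(D-b\cdot\nabla w)\dx+\int_\Omega m_\lambda\,(b_\lambda\cdot\nabla w-D)\dx .
\]
Use \eqref{eq:sub} for $b$ with $z=-\nabla w(x)$, and for $b_\lambda$ with $z=\nabla w(x)$. This gives
\begin{align*}
D-b\cdot\nabla w&\le H[\nabla u_\lambda]-H_\lambda[\nabla u_\lambda]\le\omega(\lambda),\\
b_\lambda\cdot\nabla w-D&\le H_\lambda[\nabla u]-H[\nabla u]\le\omega(\lambda).
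\end{align*}
By Lemma~\ref{lem:kfp}, $m$ and $m_\lambda$ are nonnegative, and each has integral at most $S_1C_*\norm{G}_*$. Together with~\ref{H:mono}, this proves~\eqref{eq:rate-m}. The bound~\eqref{eq:rate-u} is Lemma~\ref{lem:hjb} combined with~\ref{H:lip}. Finally, \eqref{eq:rate} follows because $\norm{w}\le S\norm{\nabla w}$ and $\omega(\lambda)\le(\sup\omega)^{1/2}\omega(\lambda)^{1/2}$.\qed

\section{Proof of Proposition~\ref{prop:exist}}\label{sec:exist}

We use Schaefer's theorem \cite[Theorem~11.3]{GT}: a continuous compact map $\Phi$ of a Banach space into itself has a fixed point if the solutions of $y=\tau\Phi(y)$, $\tau\in[0,1]$, form a bounded set.

Suppose first that $H$ is $C^1$ in $p$, with derivative $H_p$. Define $\Phi(u,m)=(U,M)$ on $H^1_0(\Omega)^2$ by solving two Poisson problems,
\[
-\nu\Delta U=F[m]-H[\nabla u],\qquad-\nu\Delta M=G+\Div\big(mH_p[\nabla U]\big).
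\]
The map $(u,m)\mapsto(U,m)$ into $H^1_0(\Omega)\times L^2(\Omega)$ is continuous and compact, because the embeddings $H^1_0\subset\X$ and $H^1_0\subset L^2\subset H^{-1}$ are compact. The map $(U,m)\mapsto M$ from that space to $H^1_0(\Omega)$ is continuous, by dominated convergence along subsequences. Hence $\Phi$ is continuous and compact.

Let $(u,m)=\tau\Phi(u,m)$. Then $m$ solves a KFP equation with drift $\tau H_p[\nabla U]$ and source $\tau G$, so $\norm{\nabla m}\le C_*\norm{G}_*$ by Lemma~\ref{lem:kfp}. Moreover, $-\nu\Delta u+\tau H[\nabla u]=\tau F[m]$. Lemma~\ref{lem:hjb}, with both Hamiltonians equal to $\tau H$ and with $\tilde u=0$, gives $\norm{\nabla u}\le C_*\norm{F[m]-H[0]}_*$, which is bounded as well. So $\Phi$ has a fixed point, and this is a weak solution.

For a general admissible $H$, mollification in $p$ at scale $\lambda$ gives Hamiltonians $H_\lambda$ that are $C^1$ in $p$ and satisfy~\ref{H:reg} with $\omega(\lambda)=L_H\lambda$. Theorem~\ref{thm:conv} then provides a weak solution for $H$.

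For uniqueness, note that the proof of~\eqref{eq:rate-m} did not use~\ref{H:lip}. Taking $H_\lambda=H$ and $\omega=0$ shows that any two solutions have the same density. By Lemma~\ref{lem:hjb}, they have the same value function.\qed

\section{Example: sharpness of the rate}\label{sec:example}

Take $\Omega=(-1,1)$, $\nu=L_H=1$ and $\X=L^2(\Omega)$. For a parameter $g\ge1$, set
\[
H(x,p)=\max_{\alpha\in[0,1]}\alpha xp,\qquad G\equiv g,\qquad m(x)=\tfrac g2(1-x^2),\qquad F[\mu]=\mu-m .
\]
Hypotheses \ref{H:G}--\ref{H:lip} hold with $c_F=1$ and $L_F=S$, for every $g$. The unique weak solution for $H$ is $(0,m)$, with drift $b=0$.

\begin{proposition}\label{prop:sharp}
For each $g\ge1$, there are Hamiltonians $H_\lambda\in C^1(\overline\Omega\times\R)$ that satisfy~\ref{H:reg} with $\omega(\lambda)=2\lambda$, and whose weak solutions $(u_\lambda,m_\lambda)$ for the data above satisfy
\[
\norm{m-m_\lambda}\ge\tfrac19\,(g\lambda)^{1/2}\qquad\forall\lambda\in(0,1].
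\]
\end{proposition}

\begin{proof}
Let $\varepsilon=(\lambda/g)^{1/2}\le1$. Choose a continuous nondecreasing $\sigma\colon\R\to[0,1]$ that equals $0$ on $(-\infty,-2g\varepsilon]$, equals $\varepsilon$ on $[-g\varepsilon,0]$, and equals $1$ on $[\lambda,\infty)$. Put
\[
H_\lambda(x,p)=\int_0^{xp}\sigma(s)\,\mathrm ds .
\]
This function is $C^1$ and admissible. The difference $|H_\lambda-H|$ is at most $2g\varepsilon^2=2\lambda$ where $xp\le0$, and at most $\lambda$ where $xp\ge0$.

Define $m_\lambda(x)=\frac g\varepsilon\big(e^{\varepsilon(1-x^2)/2}-1\big)$ and $\rho=m_\lambda-m=F[m_\lambda]$. Since $s^2/2\le e^s-1-s\le s^2$ for $0\le s\le\frac12$,
\begin{equation}\label{eq:rho}
\tfrac18\,g\varepsilon(1-x^2)^2\le\rho(x)\le\tfrac14\,g\varepsilon .
\end{equation}
Define $u_\lambda$ by $u_\lambda(-1)=0$ and
\[
u_\lambda'(x)=-\int_0^xe^{\varepsilon(x^2-y^2)/2}\rho(y)\,\mathrm dy .
\]
As $\rho$ is even, $u_\lambda'$ is odd, so $u_\lambda(1)=0$. Differentiation gives
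\[
-u_\lambda''+\varepsilon xu_\lambda'=F[m_\lambda],\qquad-(m_\lambda'+\varepsilon xm_\lambda)'=g .
\]
By~\eqref{eq:rho}, we have $-g\varepsilon\le xu_\lambda'\le0$. Hence $H_\lambda[u_\lambda']=\varepsilon xu_\lambda'$ and $\frac{\partial H_\lambda}{\partial p}[u_\lambda']=\varepsilon x$, so $(u_\lambda,m_\lambda)$ is the weak solution for $H_\lambda$. The claim follows from the lower bound in~\eqref{eq:rho}, because $g\varepsilon=(g\lambda)^{1/2}$ and $\int_{-1}^1(1-x^2)^4\dx=\frac{256}{315}>\big(\frac89\big)^2$.
\end{proof}

Here $\norm{G}_*$ is proportional to $g$, while $\Omega$, $\nu$, $L_H$, $L_F$, $c_F$ and $\omega$ do not depend on $g$. Thus \eqref{eq:rate-m} is attained up to a fixed factor, for all $g\ge1$ and $\lambda\in(0,1]$. This concerns the whole class~\ref{H:reg}, and does not rule out a better rate for a particular choice such as Moreau--Yosida regularization.

\end{document}
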